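\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\tp}{^{\top}}

\title{On the Minimax Sample Complexity of Learning\\ for Blind Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a blind inverse problem the forward operator is not observed, and a reconstruction rule often has to be learned from signal--measurement pairs. Buskulic, Calatroni, Rosasco and Villa bounded the error of the regularized empirical Linear Minimum Mean Square Estimator (LMMSE) by a noise term, an operator term and a sampling term, the last of which grows as the problem becomes ill-conditioned. We prove a stronger bound under weaker assumptions. For centered signals it is minimax optimal, up to a universal constant, for every spectrum, noise level and sample size. The sampling term does not depend on the conditioning. With $N$ training pairs and $m$ measurements, noise of variance $\beta$ acts as noise of variance $\beta(1+\sqrt{m/N})$. The operator and the noise need only two moments, and the underlying oracle inequality does not require shared singular vectors. The optimal rule is an affine map followed by a projection. For Gaussian noise, or for $m\le N$, a closed-form rule attains the same rate in expectation. Two examples show that this rate is out of reach for every learned affine rule, and for the projected empirical LMMSE with any nonnegative regularization.
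\end{abstract}

\section{Introduction}

Measuring devices are rarely calibrated exactly, and their response may change between acquisitions. Recovering a signal in this situation is a blind inverse problem, of which blind deconvolution is the best known case \cite{Levin}. We consider the model
\begin{equation}\label{eq:model}
y=Ax+\varepsilon ,
\end{equation}
where the signal $x\in\R^n$, the operator $A\in\R^{m\times n}$ and the noise $\varepsilon\in\R^m$ are random, and $\varepsilon$ has covariance $\beta\Id$. The learner receives $N$ independent pairs $(x_k,y_k)$, never sees the operators, and must reconstruct a new signal from its measurement.

The best affine reconstruction is the LMMSE. For a known operator it is a Tikhonov method whose penalty can be learned \cite{Alberti}. The blind case was studied by Buskulic, Calatroni, Rosasco and Villa \cite{BCRV}. They assume that the realizations of $A$ share their singular vectors, that $C_{xx}=(\E A\tp A)^\alpha$, that $\|C_{yy}\|\ge\|C_{xx}\|$, and that the centered signal and measurement have squared norms at most $\rho$ and $\rho_y$. Let $\varsigma_i$ be the singular values of $A$, put $t_i=\E\varsigma_i^2$ and $\nu_i=\Var(\varsigma_i)/t_i$, and let $\gamma$ be the least eigenvalue of $C_{yy}$. Their Theorem~1 bounds the error of the empirical LMMSE with regularization $\lambda$ by a constant times
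\begin{equation}\label{eq:old}
m(\beta+\lambda)^{\frac{\alpha}{\alpha+1}}+\sum_i\nu_it_i^\alpha
+\frac{mC}{(\gamma+\lambda)N}\Big(1+\frac1{\gamma+\lambda}+\frac1{(\gamma+\lambda)^2}\Big)
\end{equation}
with probability $1-2/(n+m)$, provided that $N>K$ and $\gamma+\lambda\ge4\sqrt{K/N}$. Here $K=\frac43\log(n+m)\max(\rho,\rho_y)\|C_{yy}\|/\|C_{xx}\|^2$, and $C$ depends on $K$ and $\|C_{xy}\|$. When $\beta$ and $\gamma$ are negligible, the best choice of $\lambda$ gives the rate $N^{-\alpha/(4\alpha+3)}$.

The empirical LMMSE is a ridge regression of $x$ on $y$, so general regression theory also applies. Leave-one-out arguments \cite{Zhang,MR} bound its expected error by that of the LMMSE at noise level $\beta+\rho_y/N$, up to a constant. This gives the rate $N^{-\alpha/(\alpha+1)}$. Since $\rho_y\ge m\beta$, it also inflates the noise by a factor of at least $1+m/N$. Bounds based on the effective dimension of $C_{yy}$ \cite{CDV} likewise count all $m$ noise directions. The least-squares analysis of Holler \cite{Holler} and the distribution-free bounds of \cite{FW,MVZ} compare with the LMMSE with leading constant one, but are informative only for $N>m$. Klug and Heckel \cite{KH} treat denoising in an unknown subspace.

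Model \eqref{eq:model} is also a regression with noisy covariates. Dang, Patil and Rinaldo \cite{DPR} recently found the minimax excess risk for that problem with Gaussian covariates, Gaussian measurement error, a well-specified scalar response and $m\asymp N$. In the blind setting $Ax$ is in general not Gaussian, and $x$ is not a linear function of $Ax$ plus conditionally centered noise. Moreover, imaging problems often have $m\gg N$. To our knowledge, the optimal error for \eqref{eq:model} has not been determined.

\paragraph{Contributions.} We determine it up to a universal constant.
\begin{enumerate}[label=(\roman*)]
\item We construct a rule whose error, for centered signals, is of order at most
\begin{equation}\label{eq:rate}
\Psi_N=\sum_i\min\Big\{t_i^\alpha,\frac{\beta(1+\sqrt{m/N})}{t_i}\Big\}+\sum_i\nu_it_i^\alpha+\sum_i\min\Big\{t_i^\alpha,\frac\rho N\Big\}
\end{equation}
plus $\rho\log(2/\delta)/N$, with probability $1-\delta$ (Theorem~\ref{th:main}). We need no bound on $y$, no comparison of $C_{yy}$ with $C_{xx}$ and no sample size threshold. The bound follows from an oracle inequality that holds for arbitrary random operators.
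\item We show that no learning procedure improves on $\Psi_N$ by more than a constant (Theorem~\ref{th:minimax}). We also show that the gain cannot come from a better analysis of the estimator of \cite{BCRV} (Propositions~\ref{pr:affine} and~\ref{pr:ridge}).
\end{enumerate}

\subsection{Notations}

We write $\theta_x$ for the mean of $x$ and $C_{xy}$ for the cross-covariance of $x$ and $y$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $G^+$ the pseudo-inverse and $\preceq$ the semidefinite order. The canonical basis vectors are $e_i$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The expectation $\E$ is over a fresh draw from the model with the training set held fixed, and $\E_N$ is over the training set. The error of a rule $f$ is $\cE(f)=\E\|f(y)-x\|^2$.

\section{LMMSE error in the blind setting}

\subsection*{General assumptions}
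The first three assumptions below are in force throughout. The fourth is used only where stated.
\begin{enumerate}[label=(A-\arabic*),leftmargin=4em]
\item\label{A1} $A$, $x$ and $\varepsilon$ are independent.
\item\label{A2} Each of them is square integrable.
\item\label{A3} $\E\varepsilon=0$ and $\E\varepsilon\varepsilon\tp=\beta\Id$, with $\beta>0$.
\item\label{A4} $A=\sum_{i=1}^r\varsigma_iu_iv_i\tp$, where $r=\min(m,n)$, the orthonormal systems $(u_i)$ and $(v_i)$ are deterministic, $\varsigma_i\ge0$ and $t_i=\E\varsigma_i^2>0$.
\end{enumerate}
In \ref{A4} the singular vectors are unknown to the learner, and the $\varsigma_i$ may be dependent. We then put $\nu_i=\Var(\varsigma_i)/t_i$ and $\vartheta_i=\langle\theta_x,v_i\rangle$.

\subsection{Dependence on the noise level}

Let $\bar x=x-\theta_x$, $\bar y=y-\theta_y$ and $z=Ax-\theta_y$, so that $\bar y=z+\varepsilon$. Let $S=\E zz\tp$. For $\lambda>0$ define
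\begin{equation}\label{eq:R}
\cR(\lambda)=\min_{L\in\R^{n\times m}}\ \E\|\bar x-Lz\|^2+\lambda\|L\|_F^2 ,
\end{equation}
and let $L_\lambda$ be the minimizer. By \ref{A1} and \ref{A3},
\begin{equation}\label{eq:split}
\E\|\bar x-L\bar y\|^2=\E\|\bar x-Lz\|^2+\beta\|L\|_F^2 .
\end{equation}
Hence $\cR(\beta)$ is the error of the LMMSE, and $\cR(\lambda)$ is the error the LMMSE would have at noise level $\lambda$. For $c\ge1$ we have $\cR(c\lambda)\le c\cR(\lambda)$.

\subsection{Effective dimension}

For $G\succeq0$ with eigenvalues $g_j$, set
\begin{equation}\label{eq:dim}
d_\lambda(G)=\sum_j\min\{1,g_j/\lambda\}=\min_P\big\{\Tr P+\lambda^{-1}\Tr((\Id-P)G)\big\},
\end{equation}
where $P$ ranges over orthogonal projectors. To see the equality, write $P$ in an eigenbasis of $G$ and use $0\le P_{jj}\le1$. It follows that $d_\lambda$ is monotone and concave in $G$. Our bounds involve $d_\lambda(S)$, to which the noise does not contribute.

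\section{Optimal empirical reconstruction of $x$}

Let $N\ge2$ and put
\[
M=\lfloor N/2\rfloor,\qquad \kappa=1+\sqrt{m/N},\qquad \beta_N=\kappa\beta .
\]
As in \cite{BCRV}, the data are centered at the true means. A remark in Section~\ref{sec:sampling} removes this requirement. Fix $\lambda,\tau>0$. The first $M$ measurements define a filter,
\begin{equation}\label{eq:F}
\widehat\Sigma=\frac1M\sum_{k=1}^M\bar y_k\bar y_k\tp,\qquad
F=\big(\kappa\widehat\Sigma(\widehat\Sigma+\kappa\lambda\Id)^{-1}\big)^{1/2}.
\end{equation}
On the next $M$ pairs we regress the signal on the filtered measurement, using the truncated loss $\psi_\tau(w)=\min\{\|w\|^2,\tau\}$:
\begin{equation}\label{eq:W}
\widehat W\in\operatorname*{argmin}_{W\in\R^{n\times m}}\cJ(W),\qquad
\cJ(W)=\frac1M\sum_{k=M+1}^{2M}\psi_\tau(\bar x_k-WF\bar y_k)+\lambda\|W\|_F^2 .
\end{equation}
A minimizer can be found among the ridge solutions on the $2^M$ subsets of these pairs, and we break ties in a fixed order. We set $\widehat L=\widehat WF$. When $\|\bar x\|^2\le\rho$, we take $\tau=4\rho$ and reconstruct by
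\[
\widehat f_\lambda(y)=\theta_x+\Pi(\widehat L\bar y),
\]
where $\Pi$ is the projection onto the centered ball of radius $\sqrt\rho$. Working in the span of a subsample is familiar from Nystr\"om methods \cite{RCR}. Here it reduces the dimension of the noise from $m$ to at most $M$.

\begin{definition}[Source condition]\label{def:source}
The signal satisfies the source condition of order $\alpha>0$ if $C_{xx}\preceq(\E A\tp A)^\alpha$.
\end{definition}

The condition in \cite{BCRV} is the case of equality. Our main result is the following.

\begin{theorem}\label{th:main}
Assume that $\|x-\theta_x\|^2\le\rho$ almost surely, and let $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item For each $\lambda\ge\beta_N$, with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
\cE(\widehat f_\lambda)\lesssim\cR(\lambda)+\rho\,\frac{d_\lambda(S)+\log(2/\delta)}N .
\end{equation}
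\item Assume also \ref{A4} and Definition~\ref{def:source}, and let $\lambda=\beta_N+(\rho/N)^{1+1/\alpha}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cE(\widehat f_\lambda)\lesssim\sum_{i=1}^r\min\Big\{t_i^\alpha,\frac{\beta_N}{t_i}\Big\}
+\sum_{i=1}^r\nu_i(t_i^\alpha+\vartheta_i^2)
+\sum_{i=1}^r\min\Big\{t_i^\alpha,\frac\rho N\Big\}+\frac{\rho\log(2/\delta)}N .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The projection $\Pi$ is a contraction onto a ball that contains $\bar x$, so
\begin{equation}\label{eq:proj}
\|\bar x-\Pi(w)\|^2\le\psi_{4\rho}(\bar x-w)\qquad\text{for all }w .
\end{equation}
Thus (i) follows from Theorem~\ref{th:sampling}. For (ii), put $\eta=\rho/N$ and insert the two bounds of Theorem~\ref{th:approx} in \eqref{eq:oracle}. It remains to note that
\[
\min\{t^\alpha,\lambda/t\}\le\min\{t^\alpha,\beta_N/t\}+\min\{t^\alpha,\eta\},
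\]
because $\eta^{1+1/\alpha}/t\le\eta$ whenever $t^\alpha\ge\eta$.
\end{proof}

To compare with \eqref{eq:old}, take $\theta_x=0$ and bound the first and third sums in \eqref{eq:main} term by term. This gives
\[
\cE(\widehat f_\lambda)\lesssim r\beta_N^{\frac\alpha{\alpha+1}}+\sum_i\nu_it_i^\alpha+\rho\,\frac{r+\log(2/\delta)}N .
\]
The sampling term no longer contains $\gamma$, $\lambda$ or $\rho_y$. At small noise the rate is therefore $1/N$ however ill-conditioned the problem is.

The factor $\kappa$ costs nothing where \eqref{eq:old} applies, under the normalization $\|C_{xx}\|\le1$. Indeed, $\rho_y\ge m\gamma$ then gives $K\ge0.9\,m\gamma^2$. As $\gamma\ge\beta$, every $\lambda$ admissible in \eqref{eq:old} satisfies $\beta_N\le2\beta+\lambda$.

\subsection{Approximation error under the source condition}

\begin{theorem}\label{th:approx}
Assume \ref{A4} and Definition~\ref{def:source}. For every $\lambda>0$,
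\[
\cR(\lambda)\le\sum_i\min\{t_i^\alpha,\lambda/t_i\}+\sum_i\nu_i(t_i^\alpha+\vartheta_i^2).
\]
If moreover $\eta>0$ and $\lambda\ge\eta^{1+1/\alpha}$, then
\[
\eta\,d_\lambda(S)\le\sum_i\min\{t_i^\alpha,\eta\}+\sum_i\nu_i\vartheta_i^2 .
\]
\end{theorem}
\begin{proof} See Section~\ref{pf:approx}. \end{proof}

The terms $\nu_i\vartheta_i^2$ do not appear in \cite[Theorems 1 and 2]{BCRV}, but a bound on the LMMSE error cannot ignore the mean. For $m=n=1$ and $t_1=C_{xx}=1$,
\[
\cR(\beta)=1-\frac{1-\nu_1}{1+\nu_1\vartheta_1^2+\beta}.
\]
This tends to $1$ as $\vartheta_1\to\infty$, however small $\beta$ and $\nu_1>0$ are. We therefore read \eqref{eq:old} as a statement about centered signals.

\subsection{Sampling bounds under two moments}\label{sec:sampling}

The main step is a bound on the truncated error, which needs no boundedness at all.

\begin{theorem}[Sampling bound for the filtered estimator]\label{th:sampling}
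Let $\lambda\ge\beta_N$, $\tau>0$ and $\delta\in(0,1)$. There is a universal constant $C_0$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:sampling}
\E\psi_\tau(\bar x-\widehat L\bar y)\le C_0\Big(\cR(\lambda)+\tau\,\frac{d_\lambda(S)+\log(2/\delta)}N\Big).
\end{equation}
\end{theorem}
\begin{proof} See Section~\ref{pf:sampling}. \end{proof}

Under a fourth moment condition, the theorem also covers unbounded signals, and the projection can be dropped.

\begin{corollary}\label{cor:L4}
Suppose that $\E\xi^4\le K_4(\E\xi^2)^2$ for every linear form $\xi$ of $(\bar x,\bar y)$. Let $\lambda\ge\beta_N$, let $R_0>0$ be an upper bound on $\cR(\lambda)$, and take $\tau=4C_0K_4R_0$. If $N\ge4C_0K_4(d_\lambda(S)+\log(2/\delta))$, then $\E\|\bar x-\widehat L\bar y\|^2\le4C_0R_0$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof} See Section~\ref{pf:L4}. \end{proof}

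Problem \eqref{eq:W} is not convex. In two cases it can be replaced by a linear system. Let $X$ and $Y$ have rows $\bar x_k\tp$ and $\bar y_k\tp$, $k\le N$. For $\mu\in\R$ put
\[
\widehat L^\mu=X\tp(YY\tp+N\mu\Id)^+Y,\qquad \widetilde f_\mu(y)=\theta_x+\Pi(\widehat L^\mu\bar y).
\]
For $\mu>0$, the matrix $\widehat L^\mu$ is the regularized empirical LMMSE of \cite{BCRV}.

\begin{theorem}[Closed-form rules]\label{th:closed}
Assume that $\|\bar x\|^2\le\rho$ almost surely. Then
\[
\E_N\cE(\widetilde f_\mu)\lesssim\cR(\lambda)+\rho\,\frac{d_\lambda(S)+1}N
\]
in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\mu=\lambda\ge\beta(1+m/N)$;
\item the noise is Gaussian, $\lambda\ge100\beta_N$ and $\mu=\lambda-\beta m/N$.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{pf:closed}. \end{proof}

Take $\lambda$ to be $100$ times the value in Theorem~\ref{th:main}(ii). Then a closed-form rule satisfies \eqref{eq:main} in expectation, with $\rho/N$ as last term, whenever $m\le N$ or the noise is Gaussian. In case (ii) the parameter $\mu$ may be negative. The benefit of negative regularization was observed in \cite{KLS} and analyzed for well-specified sub-Gaussian regression in \cite{TB}. In (ii), $Ax$ needs only two moments.

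\medskip\noindent\textbf{Remark (tuning and unknown means).}
Given $T$ rules with losses in $[0,16\rho]$, choose the one with the least empirical error on $N$ further pairs. By \eqref{eq:chernoff} below and a union bound, with probability $1-\delta$ its error is at most four times the best one plus $O(\rho\log(2T/\delta)/N)$. Since $\cR(2\lambda)\le2\cR(\lambda)$ and $d_{2\lambda}\le d_\lambda$, one may select $\lambda$ in this way on a dyadic grid.

To avoid using the means, apply Theorem~\ref{th:sampling} with $\tau=8\rho$ to $N$ differences of independent pairs, divided by $\sqrt2$. Its proof covers such data, and $\beta$, $S$ and $\cR$ are unchanged. For a fresh pair $(x',y')$, the rule $y\mapsto x'+2\Pi(\widehat L(y-y')/2)$ then has expected error at most twice the right-hand side of \eqref{eq:sampling}. By Markov's inequality it suffices to select among $\lceil\log_2(1/\delta)\rceil$ such rules.

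\subsection{Lower bounds}

Fix $m,n\ge1$, $\alpha,\beta>0$, numbers $t_i>0$ and $\nu_i\in[0,1]$ for $i\le r$, and $\rho\ge\sum_it_i^\alpha$. The last inequality is automatic under the hypotheses of \cite{BCRV}. Let $\mathcal P$ be the set of models that satisfy \ref{A1}--\ref{A4}, Definition~\ref{def:source} and
\[
\theta_x=0,\qquad\|x\|^2\le\rho,\qquad\E\varsigma_i^2=t_i,\qquad\Var(\varsigma_i)\le\nu_it_i .
\]

\begin{theorem}[Minimax error]\label{th:minimax}
For all such parameters and all $N\ge2$, with $\Psi_N$ as in \eqref{eq:rate},
\[
\inf_{\widehat f}\sup_{\mathcal P}\E_N\cE(\widehat f)\asymp\Psi_N ,
\]
where the infimum is over all measurable learning procedures. The lower bound already holds for Gaussian noise.
\end{theorem}
\begin{proof} See Section~\ref{pf:minimax}. \end{proof}

Each sum in $\Psi_N$ has its own cause. The second comes from confusing fluctuations of the operator with those of the signal. The third comes from signal directions that the training set misses. The factor $\sqrt{m/N}$ in the first is the price of locating the vectors $u_i$ in $\R^m$. The same threshold governs spiked covariance matrices \cite{BBP} and high-dimensional Gaussian mixtures \cite{Ndaoud}.

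\section{Illustrative Examples}

\subsection{Polynomially decaying spectra}

Let $t_i=i^{-p}$ with $p\alpha>1$, and suppose that $\beta_N\le1$ and $\rho\le N$. Split the first and third sums of \eqref{eq:rate} at $k_1=\beta_N^{-1/(p(\alpha+1))}$ and $k_2=(N/\rho)^{1/(p\alpha)}$ respectively. Up to a factor depending on $p$ and $\alpha$, this bounds $\Psi_N$ by
\[
\beta_N^{\frac{p\alpha-1}{p(\alpha+1)}}+\sum_i\nu_ii^{-p\alpha}+\Big(\frac\rho N\Big)^{1-\frac1{p\alpha}} .
\]
The prefactor $m$ of \eqref{eq:old} has disappeared.

These exponents remain optimal if equality is imposed in the source condition. Suppose that $\rho\ge2\sum_it_i^\alpha$ and $C\max(k_1,k_2)\le r\le m/2$, with $C$ large enough in terms of $p$ and $\alpha$. Then Lemma~\ref{le:lower} with $c_i=t_i^\alpha$ gives a lower bound of the same order.

\subsection{Limits of the empirical LMMSE}

Both examples below have $\rho=1$, a deterministic operator, and noise with independent entries uniform on $\{\pm\sqrt\beta\}$. In particular, $y$ is bounded. The first example shows that the projection is needed. It is related to known gaps between linear and nonlinear predictors in regression \cite{VZ}.

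\begin{proposition}\label{pr:affine}
For all $\alpha>0$ and $N\ge2$ there are two models with $m=n=2$, satisfying the assumptions of Theorem~\ref{th:main}(ii), on which $\E_N\cE(\widehat f_\lambda)\lesssim1/N$. Every procedure that outputs an affine rule has expected error at least $\frac18\,3^{-\alpha}N^{-\alpha/(\alpha+1)}$ on one of them.
\end{proposition}

The second shows that the projection alone is not enough when $m\gg N$.

\begin{proposition}\label{pr:ridge}
Let $n=1$, $m=N^5$, $\beta=N^{-3}$ and $A=e_1$, and let $x$ be uniform on $\{\pm1\}$. Then $\E_N\cE(\widehat f_\lambda)\lesssim1/N$, whereas $\inf_{\mu\ge0}\cE(\widetilde f_\mu)\to1$ in probability as $N\to\infty$. The same limit holds without the projection.
\end{proposition}

Both propositions are proved in Section~\ref{pf:examples}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:approx}}\label{pf:approx}

By the source condition, $\bar x$ lies almost surely in the span of the $v_i$. Its coordinates $\xi_i=\langle\bar x,v_i\rangle$ have variances $c_i\le t_i^\alpha$. We have $z=\sum_i\zeta_iu_i$ with $\zeta_i=\varsigma_i\xi_i+(\varsigma_i-\E\varsigma_i)\vartheta_i$. By independence,
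\[
\E\zeta_i^2=t_i(c_i+\nu_i\vartheta_i^2),\qquad\E\xi_i\zeta_i=c_i\E\varsigma_i .
\]
For $L=\sum_il_iv_iu_i\tp$, the objective in \eqref{eq:R} equals $\sum_i[\E(\xi_i-l_i\zeta_i)^2+\lambda l_i^2]$. The $i$th term is $c_i$ when $l_i=0$. When $l_i=\E\varsigma_i/t_i$, the identity $(\E\varsigma_i)^2=(1-\nu_i)t_i$ shows that it is
\[
\nu_ic_i+(1-\nu_i)(\nu_i\vartheta_i^2+\lambda/t_i).
\]
Taking the better choice for each $i$ proves the first claim.

For the second, let $P$ in \eqref{eq:dim} project onto the span of the $u_i$ with $t_i^\alpha\ge\eta$. Each of these indices contributes $\eta$ to the resulting bound on $\eta d_\lambda(S)$. Every other index has $\eta t_i/\lambda\le1$, so it contributes $\eta\E\zeta_i^2/\lambda\le t_i^\alpha+\nu_i\vartheta_i^2$. \qed

\subsection{Proofs for Theorem~\ref{th:sampling}}

In this subsection we use only \ref{A3}, the relation $\bar y=z+\varepsilon$, and the fact that $(\bar x,z)$ is square integrable and independent of $\varepsilon$. We may therefore divide $\bar x$, $L$ and $W$ by $\sqrt\tau$ and assume $\tau=1$.

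Write $\psi=\psi_1$, and note that $\psi(a+b)\le2\psi(a)+2\psi(b)$. Let $\delta\in(0,1)$ and $\ell=\log(1/\delta)$. Any random variable $\xi\in[0,1]$ satisfies $\E e^\xi\le e^{2\E\xi}$ and $\E e^{-\xi}\le e^{-\E\xi/2}$. So for independent $\xi_k\in[0,1]$, each of the inequalities
\begin{equation}\label{eq:chernoff}
\sum_k\xi_k\le2\sum_k\E\xi_k+\ell,\qquad\sum_k\E\xi_k\le2\sum_k\xi_k+2\ell
\end{equation}
holds with probability at least $1-\delta$.

In the next four lemmas, $M\ge1$ and $\lambda>0$ are arbitrary, and $w_1,\dots,w_M$ are independent copies of a square integrable vector $w$. We put $G=\E ww\tp$ and $\widehat G=M^{-1}\sum_kw_kw_k\tp$. The first two lemmas adapt standard arguments and are proved in Appendix~\ref{app}.

\begin{lemma}[Empirical effective dimension]\label{le:dim}
With probability at least $1-\delta$, $d_\lambda(\widehat G)\le2d_\lambda(G)+\ell$.
\end{lemma}

\begin{lemma}[A subsample of bounded norm]\label{le:subset}
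There is a set $I\subset\{1,\dots,M\}$, determined by the $w_k$, such that
\[
\Big\|\sum_{k\in I}w_kw_k\tp\Big\|\le8(\Tr G+M\|G\|),
\]
and $|I|\ge M/4$ with probability at least $1-e^{-M/8}$.
\end{lemma}

The next proof uses PAC-Bayesian Gaussian smoothing as in \cite{AC,Oliveira}, with a prior built from part of the sample, a device found in \cite{Catoni}.

\begin{lemma}[Truncated norms]\label{le:trunc}
With probability at least $1-2\delta$, simultaneously for all matrices $D$,
\[
\E\psi(Dw)\lesssim\frac1M\sum_k\psi(Dw_k)+\lambda\|D\|_F^2+\frac{d_\lambda(G)+\ell}M .
\]
\end{lemma}

\begin{proof}
For a vector $q$, put $\phi(q)=\E\psi(q\tp w)$ and $\widehat\phi(q)=\sum_k\psi(q\tp w_k)$. For $J\subset\{1,\dots,M\}$, put $H_J=M\lambda\Id+\sum_{k\in J}w_kw_k\tp$. Let $\pi$ be the law of $(J,g)$ when $J$ is uniform among all subsets and, given $J$, $g\sim\mathcal N(0,H_J^{-1})$. Define
\[
h(J,g)=\sum_{k\notin J}\big(\tfrac12\phi(g)-\psi(g\tp w_k)\big).
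\]
For fixed $J$, the vector $g$ is independent of $(w_k)_{k\notin J}$. Hence $\int e^hd\pi$ has mean at most one over the sample, and it is at most $1/\delta$ with probability at least $1-\delta$. On this event, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:DV}
\int h\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\ell\qquad\text{for every probability measure }\pi' .
\end{equation}

Given $q$, let $O=\{k:|q\tp w_k|>1\}$, so that $\widehat\phi(q)=|O|+\sum_{k\notin O}(q\tp w_k)^2$. Under $\pi'$, let $J$ be uniform among the subsets of $O^c$ and, given $J$, let $g\sim\mathcal N(q,H_J^{-1})$. Write $\E'$ for the expectation under $\pi'$. Then
\[
\mathrm{KL}(\pi'\|\pi)=|O|\log2+\tfrac12\E'q\tp H_Jq\le\widehat\phi(q)+\tfrac12M\lambda\|q\|^2 .
\]
Given $J$ and $w$, symmetry shows that $|g\tp w|\ge|q\tp w|$ with probability at least $1/2$. Since $\E'|J^c|\ge M/2$,
\[
\E'\sum_{k\notin J}\tfrac12\phi(g)\ge M\phi(q)/8 .
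\]
For $k\notin J$, let $s=w_k\tp H_J^{-1}w_k$. The Sherman--Morrison formula gives
\[
\min\{1,s\}\le\frac{2s}{1+s}=2w_k\tp H_{J\cup\{k\}}^{-1}w_k .
\]
We bound the terms $k\in O$ by one and apply Jensen's inequality to the others:
\begin{align*}
\E'\sum_{k\notin J}\psi(g\tp w_k)
&\le\widehat\phi(q)+2\E'\sum_{k\in O^c\setminus J}w_k\tp H_{J\cup\{k\}}^{-1}w_k\\
&=\widehat\phi(q)+2\E'\sum_{k\in J}w_k\tp H_J^{-1}w_k\ \le\ \widehat\phi(q)+2d_\lambda(\widehat G).
\end{align*}
The equality uses, for each $k\in O^c$, the bijection $J\mapsto J\cup\{k\}$ between subsets without $k$ and subsets with $k$. The last step uses $\Tr(\Id-M\lambda H_J^{-1})\le\Tr(\widehat G(\widehat G+\lambda\Id)^{-1})$.

Inserting these three estimates in \eqref{eq:DV} yields, for all $q$,
\[
M\phi(q)/8\le2\widehat\phi(q)+\tfrac12M\lambda\|q\|^2+2d_\lambda(\widehat G)+\ell .
\]
Take $q=D\tp\zeta$ and average over a standard Gaussian vector $\zeta$. We have $\E_\zeta\|q\|^2=\|D\|_F^2$ and $\frac14\psi(Dw)\le\E_\zeta\psi(\zeta\tp Dw)\le\psi(Dw)$. Lemma~\ref{le:dim} completes the proof.
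\end{proof}

An independent perturbation of moderate size does not count in the effective dimension.

\begin{lemma}[Truncated norms with noise]\label{le:noisy}
Let $w=a+b$, with $a$ and $b$ independent and with second moment matrices $G_a$ and $G_b$. If $\|G_b\|+\Tr G_b/M\le2\lambda$, then with probability at least $1-3\delta$, for all $D$,
\[
\E\psi(Dw)\lesssim\frac1M\sum_k\psi(Dw_k)+\lambda\|D\|_F^2+\frac{d_\lambda(G_a)+\ell}M .
\]
\end{lemma}

\begin{proof}
As $\psi\le1$, we may assume $\ell\le M/8$. Lemma~\ref{le:subset}, applied to the $b_k$, gives a set $I$ with $|I|\ge M/4$ with probability at least $1-\delta$. For all $D$,
\[
\sum_{k\in I}\psi(Da_k)\le2\sum_{k\in I}\psi(Dw_k)+2\sum_{k\in I}\|Db_k\|^2\le2\sum_k\psi(Dw_k)+32M\lambda\|D\|_F^2 .
\]
The set $I$ is independent of the $a_k$, so Lemma~\ref{le:trunc} applies to $(a_k)_{k\in I}$ conditionally on $I$. Finally, $\E\psi(Dw)\le2\E\psi(Da)+4\lambda\|D\|_F^2$.
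\end{proof}

We return to the estimator \eqref{eq:W}, with $M=\lfloor N/2\rfloor$ and $\lambda\ge\kappa\beta$. Put
\[
d=d_\lambda(S),\qquad\Delta=\cR(\lambda)+(d+\ell)/M .
\]
Our goal is to bound $\E\psi(\bar x-\widehat L\bar y)$ by a multiple of $\Delta$. As $\psi\le1$, we may assume $d\le M$ and $\ell\le M/8$. The next lemma shows that a good reconstruction survives the filter.

\begin{lemma}[Approximation after filtering]\label{le:comp}
With probability at least $1-3\delta$ there is a matrix $W_0$, determined by the first $M$ draws of $(z,\varepsilon)$, such that
\[
\E\psi(\bar x-W_0F\bar y)+\lambda\|W_0\|_F^2\lesssim\Delta .
\]
\end{lemma}

\begin{proof}
Write $L=L_\lambda$ and recall that $\lambda\|L\|_F^2\le\cR(\lambda)$.

\textbf{Step 1: Select a subsample.}
Let $P$ project onto the eigenspaces of $S$ with eigenvalue above $\lambda$. Let $Q=\Id-P$ and
\[
\Gamma=P+QS/\lambda+\kappa^{-2}\Id .
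\]
Then $\|\Gamma\|\le2$ and $\Tr\Gamma=d+m/\kappa^2\le M+N\le4M$. Apply Lemma~\ref{le:subset} to the vectors $\Gamma^{1/2}\varepsilon_k$, $k\le M$. The resulting set $I$ is independent of the $z_k$, and $|I|\ge M/4$ with probability at least $1-\delta$. Let $Z_I$, $\Xi_I$ and $Y_I$ have rows $z_k\tp$, $\varepsilon_k\tp$ and $\bar y_k\tp$ for $k\in I$. Then
\begin{equation}\label{eq:Gamma}
\|\Xi_I\Gamma\Xi_I\tp\|\le48M\beta .
\end{equation}
In particular, $\|\Xi_IP\|^2\le48M\lambda$ and $\|\Xi_I\|^2\le48M\beta\kappa^2\le48M\kappa\lambda$.

\textbf{Step 2: Build the approximation.}
Put $B=Z_I+\Xi_IP$ and
\[
\Omega=L(B\tp B+M\lambda\Id)^{-1}B\tp,\qquad D=M\lambda L(B\tp B+M\lambda\Id)^{-1},\qquad L_0=\Omega Y_I .
\]
Then $\Omega B=L-D$ and $DB\tp=M\lambda\Omega$. Since $Y_I=B+\Xi_IQ$, we get $L_0=L-D+\Omega\Xi_IQ$. Spectral calculus gives
\[
\|\Omega\|_F^2\le\frac{\|L\|_F^2}{4M\lambda},\qquad\|D\|_F\le\|L\|_F,\qquad\|\Omega B\|_F\le\|L\|_F .
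\]

\textbf{Step 3: Bound its error.}
We decompose
\[
\bar x-L_0\bar y=(\bar x-L\bar y)+D\varepsilon+Dz-\Omega\Xi_IQ\bar y .
\]
The first two terms have mean square at most $\cR(\lambda)$, by \eqref{eq:split} and $\beta\le\lambda$. For the third,
\[
\sum_{k\in I}\|Dz_k\|^2\le2\|DB\tp\|_F^2+2\|D\|_F^2\|\Xi_IP\|^2\le97M\lambda\|L\|_F^2 .
\]
Lemma~\ref{le:trunc} is uniform in $D$. Applied to $(z_k)_{k\in I}$ given $I$, it yields $\E\psi(Dz)\lesssim\Delta$ with probability at least $1-2\delta$.

For the fourth term, the covariance of $Q\bar y$ is $QS+\beta Q\preceq(\lambda+\beta\kappa^2)\Gamma$. By \eqref{eq:Gamma} and $\kappa\beta\le\lambda$,
\[
\E\|\Omega\Xi_IQ\bar y\|^2\le48M(\beta\lambda+\beta^2\kappa^2)\|\Omega\|_F^2\le24\lambda\|L\|_F^2 .
\]
Altogether, $\E\psi(\bar x-L_0\bar y)\lesssim\Delta$.

\textbf{Step 4: Bound its penalty.}
The rows of $L_0$ lie in the range of $\widehat\Sigma$, which is the range of $F$. So $W_0=L_0F^+$ satisfies $W_0F=L_0$. By \eqref{eq:F}, $(F^+)^2\preceq\kappa^{-1}\Id+\lambda\widehat\Sigma^+$. The matrix $Y_I\widehat\Sigma^+Y_I\tp/M$ is a principal submatrix of an orthogonal projector, so its norm is at most one. Moreover,
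\[
\|L_0\|_F^2\le2\|\Omega B\|_F^2+2\|\Omega\|_F^2\|\Xi_I\|^2\le(2+24\kappa)\|L\|_F^2 .
\]
Hence $\|W_0\|_F^2\le\kappa^{-1}\|L_0\|_F^2+M\lambda\|\Omega\|_F^2\le27\|L\|_F^2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:sampling}}\label{pf:sampling}

\textbf{Step 1: The filtered signal.}
By \eqref{eq:F}, $F^2\preceq\widehat\Sigma/\lambda$. The matrices $FSF$ and $S^{1/2}F^2S^{1/2}$ have the same spectrum. Apply Lemma~\ref{le:dim} at level $\lambda^2$ to the vectors $S^{1/2}\bar y_k$, $k\le M$. With probability at least $1-\delta$,
\[
d_\lambda(FSF)\le d_{\lambda^2}(S^{1/2}\widehat\Sigma S^{1/2})\le2d_{\lambda^2}(S^2+\beta S)+\ell\le4d+\ell ,
\]
where the last step uses $\beta\le\lambda$. We now condition on the first $M$ draws, and assume that this bound and the conclusion of Lemma~\ref{le:comp} hold.

\textbf{Step 2: The filtered noise.}
The matrix $F^2$ has norm at most $\kappa$ and rank at most $M$. Hence $G_b=\beta F^2$ satisfies $\|G_b\|+\Tr G_b/M\le2\lambda$. Lemma~\ref{le:noisy} therefore applies to the second block of data, with $a=Fz$ and $b=F\varepsilon$.

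\textbf{Step 3: Compare with $W_0$.}
By \eqref{eq:chernoff} and Lemma~\ref{le:comp}, $\cJ(W_0)\lesssim\Delta$ with probability at least $1-\delta$. For $D=\widehat W-W_0$,
\[
\frac1M\sum_{k=M+1}^{2M}\psi(DF\bar y_k)+\lambda\|D\|_F^2\le2\cJ(\widehat W)+2\cJ(W_0)\le4\cJ(W_0).
\]
Steps 1 and 2 now give $\E\psi(DF\bar y)\lesssim\Delta$, outside a further event of probability $3\delta$. Thus
\[
\E\psi(\bar x-\widehat L\bar y)\le2\E\psi(\bar x-W_0F\bar y)+2\E\psi(DF\bar y)\lesssim\Delta .
\]
The total failure probability is at most $8\delta$. Replacing $\delta$ by $\delta/8$ and using $M\ge N/3$ proves the theorem. \qed

\subsubsection{Proof of Corollary~\ref{cor:L4}}\label{pf:L4}

Fix a training set for which \eqref{eq:sampling} holds, and let $V=\|\bar x-\widehat L\bar y\|^2$. The conditions on $\tau$ and $N$ give $\E\min\{V,\tau\}\le2C_0R_0$. Since $V$ is a sum of squares of linear forms, the Cauchy--Schwarz inequality gives $\E V^2\le K_4(\E V)^2$.

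Choose $s\in(0,1]$ with $s\E V=\min\{\E V,2\tau/K_4\}$. From $\min\{V,\tau\}\ge sV-s^2V^2/(4\tau)$ we obtain $\E\min\{V,\tau\}\ge s\E V/2$. Hence $\min\{\E V,8C_0R_0\}\le4C_0R_0$, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{th:closed}}\label{pf:closed}

\textbf{Case (i).}
Rescale as above so that $4\rho=1$. The matrix $\widehat L^\lambda$ minimizes
\[
\cJ_0(L)=\frac1N\sum_k\|\bar x_k-L\bar y_k\|^2+\lambda\|L\|_F^2 ,
\]
and $\E_N\cJ_0(L_\lambda)\le2\cR(\lambda)$ by \eqref{eq:split}. For $D=\widehat L^\lambda-L_\lambda$ we have $N^{-1}\sum_k\|D\bar y_k\|^2+\lambda\|D\|_F^2\le4\cJ_0(L_\lambda)$.

Apply Lemma~\ref{le:noisy} to all $N$ samples, with $a=z$ and $b=\varepsilon$. For each $\delta$, with probability at least $1-3\delta$,
\[
\E\psi(D\bar y)\lesssim\cJ_0(L_\lambda)+\frac{d_\lambda(S)+\log(1/\delta)}N .
\]
Integrating this tail bound gives $\E_N\E\psi(D\bar y)\lesssim\cR(\lambda)+(d_\lambda(S)+1)/N$. By \eqref{eq:proj} and \eqref{eq:split}, $\cE(\widetilde f_\lambda)\le2\cR(\lambda)+2\E\psi(D\bar y)$, and the claim follows.

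\medskip\noindent\textbf{Case (ii).}
Treat the test pair as sample number $p=N+1$. In this proof, $X$, $Z$, $\Xi$ and $Y=Z+\Xi$ have the $p$ rows $\bar x_k\tp$, $z_k\tp$, $\varepsilon_k\tp$ and $\bar y_k\tp$. Put $H=YY\tp+N\mu\Id$ and $H_0=ZZ\tp+N\lambda\Id$. Let $P$ project onto the row space of $Z$. Then
\[
H-H_0=(ZP\Xi\tp+\Xi PZ\tp)+(\Xi\Xi\tp-\beta m\Id),
\]
and $\pm(ZP\Xi\tp+\Xi PZ\tp)\preceq\frac12ZZ\tp+2\Xi P\Xi\tp$.

We use the following fact \cite[Theorem II.13]{DS}. If $G$ is a $p\times q$ matrix of independent standard Gaussians and $s>0$, then with probability at least $1-2e^{-s^2/2}$ the spectrum of $GG\tp$ lies in $[(\sqrt q-\sqrt p-s)_+^2,(\sqrt q+\sqrt p+s)^2]$. Apply it conditionally on $Z$ with $s=\sqrt p$, noting that $P$ has rank at most $p$. With probability at least $1-4e^{-p/2}$,
\[
\|\Xi\Xi\tp-\beta m\Id\|+2\|\Xi P\|^2\le\beta(4\sqrt{mp}+22p)\le44N\beta_N\le N\lambda/2 .
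\]
So the event $\frac12H_0\preceq H\preceq\frac32H_0$ has at least this probability.

On this event, block inversion shows that the linear rule trained without sample $k$ has residual $(H^{-1}X)_k/(H^{-1})_{kk}$ at sample $k$, where $(\cdot)_k$ is the $k$th row. Let $h_k=(ZZ\tp H_0^{-1})_{kk}\in[0,1]$. If $h_k\le1/2$, then
\[
(H^{-1})_{kk}\ge\tfrac23(H_0^{-1})_{kk}=\frac{2(1-h_k)}{3N\lambda}\ge\frac1{3N\lambda}.
\]
If $h_k>1/2$, the loss after projection is at most $4\rho\le8\rho h_k$. Also, $H^{-2}\preceq\frac2{N\lambda}H^{-1}\preceq\frac4{N\lambda}H_0^{-1}$. The sum of the $p$ leave-one-out losses is therefore at most
\[
36N\lambda\Tr(X\tp H_0^{-1}X)+8\rho\sum_kh_k .
\]
Now $N\lambda\Tr(X\tp H_0^{-1}X)=\min_L\{\|X-ZL\tp\|_F^2+N\lambda\|L\|_F^2\}$, which has mean at most $p\cR(\lambda)$. Next, $\sum_kh_k\le d_{N\lambda}(Z\tp Z)$, which has mean at most $2d_\lambda(S)$ by concavity. Outside the event, each loss is at most $4\rho$. By exchangeability,
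\[
\E_N\cE(\widetilde f_\mu)\le36\cR(\lambda)+16\rho\,d_\lambda(S)/p+16\rho e^{-p/2},
\]
and $e^{-p/2}\le1/p$. \qed

\subsection{Proofs for Theorem~\ref{th:minimax}}

Let $c=(c_i)$ satisfy $0\le c_i\le t_i^\alpha$ and $2\sum_ic_i\le\rho$. Denote by $\mathfrak M(c)$ the minimax expected error over those models of $\mathcal P$ that have Gaussian noise, $v_i=e_i$ and $C_{xx}=\sum_ic_ie_ie_i\tp$.

\begin{lemma}\label{le:lower}
The following bounds hold.
\begin{enumerate}[label=(\alph*)]
\item $\mathfrak M(c)\gtrsim\sum_i\nu_ic_i$.
\item $\mathfrak M(c)\gtrsim\sum_ic_i\mathbf 1\{c_i\le\rho/(2N)\}$.
\item If at most $\lceil m/2\rceil$ of the $c_i$ are nonzero, then $\mathfrak M(c)\gtrsim\sum_ic_i\mathbf 1\{t_ic_i\le\beta_N/12\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we bound a Bayes risk from below. Revealing extra information to the learner can only reduce that risk. The $\sigma_i$ denote independent uniform signs.

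\textbf{(a)} Let $\nu_i'=\min\{\nu_i,1/2\}$. Let all $\omega_i,\omega_i'$ be independent and uniform on $\{\sqrt{1-\nu_i'}\pm\sqrt{\nu_i'}\}$. They lie in $[0,\sqrt2]$, and have second moment $1$ and variance $\nu_i'$. Take
\[
u_i=e_i,\qquad\varsigma_i=\sqrt{t_i}\,\omega_i,\qquad x=\sum_i\sqrt{c_i}\,\sigma_i\omega_i'e_i .
\]
This model belongs to the class. For the test draw, reveal the noise, the signs and the unordered pairs $\{\omega_i,\omega_i'\}$. These determine $y$. If $\nu_i'>0$, the two members of the $i$th pair differ with probability $1/2$, and the $i$th coordinate of $x$ then has conditional variance $c_i\nu_i'$. The error is thus at least $\frac12\sum_ic_i\nu_i'\ge\frac14\sum_ic_i\nu_i$.

\textbf{(b)} Let $x$ take each value $\pm\sqrt\rho\,e_i$ with probability $c_i/(2\rho)$, and be zero otherwise. Take $\varsigma_i=\sqrt{t_i}$ and $u_i=\sigma_ie_i$, with the signs drawn once as a prior. Consider the event that the test signal is $\pm\sqrt\rho\,e_i$ and that no training signal is. On this event, changing the signs of both $\sigma_i$ and the test signal leaves all observations unchanged. The conditional error is therefore at least $\rho$. These events are disjoint, so the error is at least $\sum_ic_i(1-c_i/\rho)^N$. Finally, $(1-c_i/\rho)^N\ge1/2$ when $c_i\le\rho/(2N)$.

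\textbf{(c)} Take $\varsigma_i=\sqrt{t_i}$ and $x=\sum_i\sqrt{c_i}\,\sigma_ie_i$. Fix $i$ with $0<t_ic_i\le\beta_N/12$, and put $b=\sqrt{t_ic_i/\beta}$. Let $\mathbb P_\pm$ be the law of the learner's information when the $i$th sign $\sigma$ of the test signal is $\pm1$. Since $(s-1)^2+(s+1)^2\ge2$ for all $s$, the error in coordinate $i$ is at least $c_i(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-))$. It suffices to bound this total variation distance by $0.7$.

If $m\le N$, take $u_j=e_j$ for all $j$. Then $b\le1$, and the distance equals that between $\mathcal N(b,1)$ and $\mathcal N(-b,1)$, which is less than $0.7$.

If $m>N$, draw the orthonormal system $(u_j)$ once from the uniform law. Reveal the vectors $u_j$ with $j\ne i$ and $c_j>0$, and the other signs of the test signal. Conditionally, $u_i$ is uniform on the unit sphere of a known subspace $\mathcal H$ of dimension $q\ge m/2$. Let $P_{\mathcal H}$ project onto $\mathcal H$, let $\sigma_{k,i}$ be the $i$th sign of the $k$th training signal, and put $a=\sqrt N\,b$. A sufficient statistic for $(u_i,\sigma)$ is
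\[
g=\frac1{\sqrt{N\beta}}\sum_{k=1}^N\sigma_{k,i}P_{\mathcal H}y_k=au_i+\zeta,\qquad
g'=\frac{P_{\mathcal H}y}{\sqrt\beta}=\sigma bu_i+\zeta',
\]
where $\zeta,\zeta'$ are independent standard Gaussian vectors in $\mathcal H$. Given $\sigma$, the density of $(g,g')$ with respect to the standard Gaussian law is $e^{-(a^2+b^2)/2}h(\|ag+\sigma bg'\|^2)$. Here $h(\|w\|^2)$ is the average of $e^{\langle u,w\rangle}$ over the unit sphere of $\mathcal H$, that is,
\[
h(s)=\sum_{j\ge0}\frac{s^j}{2^jj!\,q(q+2)\cdots(q+2j-2)} .
\]
Comparing coefficients gives $0\le h'\le h/(2q)$ on $[0,\infty)$. The log-likelihood ratio is therefore at most $2ab|\langle g,g'\rangle|/q$ in absolute value.

Since $m>N$, we have $b^2\le\frac16\sqrt{m/N}\le\frac14\sqrt{q/N}$ and $N\le2q$. Hence $ab\le\sqrt q/4$ and $b^2\le a^2\le\sqrt2\,q/4$. The second moment of $\langle g,g'\rangle$ is $a^2b^2+a^2+b^2+q\le2q$. It follows that
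\[
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{2ab\sqrt{2q}}q\le\frac1{\sqrt2},
\]
and Pinsker's inequality bounds the total variation distance by $0.6$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:minimax}}\label{pf:minimax}

For the lower bound, apply Lemma~\ref{le:lower}(a) with $c_i=t_i^\alpha/2$, and (b) with $c_i=\frac12\min\{t_i^\alpha,\rho/N\}$. Apply (c) with $c_i=\frac1{12}\min\{t_i^\alpha,\beta_N/t_i\}$ on the $\lceil r/2\rceil$ indices where this number is largest, and $c_i=0$ elsewhere. All three choices are admissible because $\rho\ge\sum_it_i^\alpha$. Each gives a constant multiple of one of the three sums in \eqref{eq:rate}, and the largest of these sums is at least $\Psi_N/3$.

For the upper bound, note that $\theta_x=0$ and $\theta_y=0$ on $\mathcal P$, and that $\widehat f_\lambda$ does not depend on $\delta$. Integrating \eqref{eq:main} over $\delta$ gives $\E_N\cE(\widehat f_\lambda)\lesssim\Psi_N+\rho/N$. If $t_i^\alpha\ge\rho/N$ for some $i$, then $\rho/N\le\Psi_N$. Otherwise the zero rule has error at most $\sum_it_i^\alpha\le\Psi_N$. \qed

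\subsection{Proofs of Propositions~\ref{pr:affine} and~\ref{pr:ridge}}\label{pf:examples}

\subsubsection*{Proof of Proposition~\ref{pr:affine}}

Put $t=N^{-1/(\alpha+1)}$, $a^2=(t/3)^\alpha$, $b^2=3^{-\alpha}$ and $\beta=t/N$. Then $b^2/N=a^2t$. The two operators are
\[
A_\pm=\begin{pmatrix}\sqrt t&1\\0&\pm1\end{pmatrix}.
\]
The signal is a uniform sign times $be_2$ with probability $1/(2N)$, and a uniform sign times $ae_1$ otherwise. The matrix $A_\pm\tp A_\pm$ has determinant $t$ and trace at most $3$, so its eigenvalues are at least $t/3$. Since $C_{xx}\preceq a^2\Id$, the source condition holds. As $\beta_N/t_i\le6/N$ and $\nu_i=0$, Theorem~\ref{th:main} gives an expected error of order $1/N$.

Consider an affine rule with linear part $L$. Because $x$ and $y$ are centered, its error is at least $\E\|x-LA_\pm x\|^2$. Keep only the first coordinate and average over the two operators. The average error is at least
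\[
\frac{a^2}2(1-\sqrt tL_{11})^2+\frac{b^2}{2N}L_{11}^2=\frac{a^2}2\big[(1-\sqrt tL_{11})^2+tL_{11}^2\big]\ge\frac{a^2}4 .
\]
With probability at least $1/2$, all training signals are multiples of $e_1$. The training set then has the same conditional law in both models. Hence the expected error is at least $a^2/8$ in one of them. \qed

\subsubsection*{Proof of Proposition~\ref{pr:ridge}}

Here $t_1=C_{xx}=1$, $\nu_1=0$ and $\beta_N\le2/N$, so the first claim follows from Theorem~\ref{th:main}.

Let $\Xi'$ consist of the last $m-1$ columns of $Y$, which contain only noise. Then $YY\tp\succeq\Xi'{\Xi'}\tp$ and
\[
\E_N\|\Xi'{\Xi'}\tp-\beta(m-1)\Id\|_F^2\le N^2\beta^2(m-1).
\]
By Markov's inequality, $YY\tp\succeq\frac12\beta(m-1)\Id\succeq\frac14N^2\Id$ with probability at least $1-4N^2/(m-1)$. On this event, for all $\mu\ge0$,
\[
\|\widehat L^\mu\|^2\le X\tp(YY\tp)^{-1}X\le4/N .
\]
Since $\|C_{yy}\|\le2$, the reconstruction has mean square at most $8/N$, with or without projection. As $x^2=1$, its error tends to $1$ uniformly in $\mu\ge0$. \qed

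\section{Conclusions and Outlook}

We have determined the minimax error of supervised reconstruction in blind linear inverse problems under a source condition, up to a universal constant. For centered signals the operator term of \cite{BCRV} is sharp, while the other two terms of that bound can be reduced. Ill-conditioning does not enter the sampling term, and a shortage of training data multiplies the noise variance by $1+\sqrt{m/N}$.

Three questions remain open. We have no polynomial-time rule with the optimal rate when the noise is not Gaussian and $m\gg N$. Our lower bound concerns centered signals, so it does not settle the role of $\theta_x$ for nonlinear rules. Finally, our bounds, like \eqref{eq:old}, control the total error up to a constant, and they do not give the optimal excess error over the LMMSE.

\begin{thebibliography}{99}\small
\bibitem{Alberti} G.~S. Alberti, E. De Vito, M. Lassas, L. Ratti, M. Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. NeurIPS, 2021.
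\bibitem{AC} J.-Y. Audibert, O. Catoni. Robust linear least squares regression. Ann. Statist. 39, 2011.
\bibitem{BBP} J. Baik, G. Ben Arous, S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab. 33, 2005.
\bibitem{BSS} J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput. 41, 2012.
\bibitem{BCRV} N. Buskulic, L. Calatroni, L. Rosasco, S. Villa. On the sample complexity of learning for blind inverse problems. arXiv:2512.23405, 2025.
\bibitem{CDV} A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math. 7, 2007.
\bibitem{Catoni} O. Catoni. PAC-Bayesian Supervised Classification. IMS Lecture Notes 56, 2007.
\bibitem{DPR} H. Dang, P. Patil, A. Rinaldo. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.
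\bibitem{DS} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
\bibitem{DKP} I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.
\bibitem{FW} J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. J. Comput. Syst. Sci. 64, 2002.
\bibitem{Holler} G. Holler. How many samples are needed to reliably approximate the best linear estimator for a linear inverse problem? arXiv:2107.00215, 2021.
\bibitem{KH} T. Klug, R. Heckel. Scaling laws for deep learning based image reconstruction. arXiv:2209.13435, 2022.
\bibitem{KLS} D. Kobak, J. Lomond, B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. J. Mach. Learn. Res. 21, 2020.
\bibitem{Levin} A. Levin, Y. Weiss, F. Durand, W. Freeman. Understanding and evaluating blind deconvolution algorithms. CVPR, 2009.
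\bibitem{MR} J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. C. R. Math. 360, 2022.
\bibitem{MVZ} J. Mourtada, T. Va\v{s}kevi\v{c}ius, N. Zhivotovskiy. Distribution-free robust linear regression. Math. Stat. Learn. 4, 2022.
\bibitem{Ndaoud} M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. Ann. Statist. 50, 2022.
\bibitem{Oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Relat. Fields 166, 2016.
\bibitem{RCR} A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nystr\"om computational regularization. NeurIPS, 2015.
\bibitem{SV} N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. Ann. Probab. 41, 2013.
\bibitem{TB} A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. J. Mach. Learn. Res. 24, 2023.
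\bibitem{VZ} T. Va\v{s}kevi\v{c}ius, N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. Bernoulli 29, 2023.
\bibitem{Zhang} T. Zhang. Leave-one-out bounds for kernel methods. Neural Comput. 15, 2003.
\end{thebibliography}

\appendix
\section{Auxiliary Lemmas for Theorem~\ref{th:sampling}}\label{app}

\subsection{Proof of Lemma~\ref{le:dim}}

Let $P$ attain the minimum in \eqref{eq:dim} for $G$, and put
\[
\xi_k=\min\{1,\|(\Id-P)w_k\|^2/(M\lambda)\}.
\]
Enlarge the range of $P$ by the vectors $w_k$ with $\xi_k=1$. Using the resulting projector in \eqref{eq:dim} gives $d_\lambda(\widehat G)\le\Tr P+\sum_k\xi_k$. Since $\sum_k\E\xi_k\le\Tr((\Id-P)G)/\lambda$, the claim follows from \eqref{eq:chernoff}. \qed

\subsection{Proof of Lemma~\ref{le:subset}}

Subsamples of this kind are used in robust mean estimation \cite{DKP}. We construct one by the barrier method of \cite{BSS,SV}. The case $G=0$ is trivial, so assume $G\ne0$. Put $s_k=8\Tr G+8k\|G\|$. We examine the samples in order, and let $B_k$ be the sum of $w_jw_j\tp$ over the accepted indices $j\le k$. We maintain the properties
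\[
B_k\prec s_k\Id,\qquad\Tr\big(G(s_k\Id-B_k)^{-1}\big)\le1/8 ,
\]
which hold for $k=0$.

At step $k$, let $R=(s_k\Id-B_{k-1})^{-1}$. Since $(s_{k-1}\Id-B_{k-1})^{-1}\succeq R+8\|G\|R^2$,
\begin{equation}\label{eq:barrier}
\Tr(GR)+8\|G\|\Tr(GR^2)\le1/8 .
\end{equation}
Accept $k$ if
\[
w_k\tp Rw_k\le\tfrac12\qquad\text{and}\qquad w_k\tp RGRw_k\le4\|G\|\Tr(GR^2).
\]
If $k$ is rejected, both properties persist. If it is accepted, the Sherman--Morrison formula shows that $s_k\Id-B_k$ is positive definite, with inverse at most $R+2Rw_kw_k\tp R$. The trace bound then follows from \eqref{eq:barrier}.

Given the past, the two quadratic forms have means $\Tr(GR)\le1/8$ and $\Tr(RGRG)\le\|G\|\Tr(GR^2)$. By Markov's inequality, each condition fails with probability at most $1/4$. Each index is thus accepted with conditional probability at least $1/2$. By the Azuma--Hoeffding inequality, the set $I$ of accepted indices has $|I|\ge M/4$ with probability at least $1-e^{-M/8}$. Finally, $\|B_M\|\le s_M$. \qed

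\end{document}
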